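# A Kinetic Energy Criterion for Globally Stabilizing Nonlinear Systems in Normal Form Against Unmeasured Negative Imaginary Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when state feedback can globally stabilize a nonlinear plant against a matched negative imaginary (NI) uncertainty whose output is not measured. The plant is assumed to have a global normal form, a dense reachable set, internal dynamics that satisfy the input-to-state stability estimate for constant outputs, and a decoupling matrix that grows at most quadratically in the output derivatives. Controllers are finite-dimensional, time-invariant, locally Lipschitz and forward complete. Under these assumptions, robust stabilization is possible if and only if the relative degree is at most two and the inverse decoupling matrix passes a pointwise test. The main part of the test is an integrability condition, which expresses the existence of a kinetic energy. If the test is passed, then for each DC gain bound, one smooth controller handles all detectable nonlinear NI uncertainties with coercive storage that obey the bound. If it fails, every controller is defeated by a mass-spring-damper structure with arbitrarily small DC gain and nonlinearity. An arbitrarily small perturbation of two unit masses fails the test, although it is robustly stabilizable in a semiglobal sense.

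**Keywords:** nonlinear negative imaginary systems, robust stabilization, dynamic state feedback, converse theorems.

## I. INTRODUCTION

Negative imaginary (NI) systems theory [1], [2] addresses the robust control of flexible structures with colocated force actuators and position sensors. The resonant peaks of such structures can be arbitrarily high, and the theory is useful because it needs a gain bound only at zero frequency. Its nonlinear version [3] builds on counterclockwise dynamics [4] and uses the supply rate $w^T\dot y$, where $w$ is the input and $y$ is the output.

Following the feedback passivation theory of [5], Shi, Petersen and Vladimirov studied how to make a plant NI by state feedback, so that it tolerates NI uncertainty. They treated linear plants in [6]. In [7], they considered plants

$$\dot x=f(x)+g(x)(u+w),\qquad y=h(x),$$

which have relative degree at most two and input-to-state stable (ISS) internal dynamics. Here $w$ is the output of a nonlinear NI uncertainty driven by $y$.

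The control law in [7, Theorems 5 and 6] contains the term $(A(x)^{-1}-I)w$, where $A(x)$ is the decoupling matrix. Unless $A=I$, it therefore needs a measurement of $w$, and with this measurement one could also cancel $w$. The sequel [8] removes the ISS assumption for internal dynamics of the form $\dot z=A_{11}z+p(y)$, but there the uncertainty enters through $A=I$. This leaves open the question of which nonlinear plants can be robustly stabilized from the plant state alone.

Theorem 3 answers the global version of this question. It applies to plants in normal form that satisfy the stability, growth and reachability assumptions A1–A3 below, and to locally Lipschitz, forward complete dynamic controllers. When all outputs have relative degree two, the criterion is that $A(0)$ is symmetric positive definite and

$$\dot y^TA(x)^{-1}=\frac{\partial T}{\partial \dot y}$$

for some function $T$, which plays the role of a kinetic energy. In this setting, making the plant NI is necessary as well as sufficient for robust stabilization, and the achievable DC gain margin is either zero or infinite.

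The criterion is not visible in linearizations at equilibria, and pointwise symmetry of $A(x)$ is neither necessary nor sufficient for it. The synthesis also weakens the ISS assumption of [7] and produces a positive definite storage function. It does not cover the marginally stable internal dynamics allowed in [8].

Converse theorems are known for linear NI systems [9] and for passivity [10]–[12]. These concern a given system, whereas we seek a condition on the plant that no choice of controller can circumvent. Our necessity proof shares with [11] the idea of an environment that harvests energy from a nonpassive system. To realize this environment as a mechanical structure, we prescribe a force field along a curve and extend it to a potential, as in [13]. The synthesis uses potential shaping and dynamic damping injection [14], [15], the interconnection Lyapunov function of [3], [7], and a generalization of the output-dependent internal storage function of [8].

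Section II formulates the problem. Section III derives the necessary conditions. Section IV constructs the controllers and proves the main theorem. Section V gives examples, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. Gradients are column vectors, and $(a;b)$ stacks two vectors. Smooth means $C^\infty$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meanings, and GAS stands for globally asymptotically stable. Conditions on empty matrix blocks are vacuous.

## II. PRELIMINARIES

**Definition 1 (Nonlinear NI Systems)** [3], [7]. A system with input $w$ and output $y$ is *nonlinear NI* if there is a $C^1$ function $V\ge0$ of the state, with $V(0)=0$, such that $\dot V\le w^T\dot y$ along all solutions. It is *output strictly NI* if $\dot V\le w^T\dot y-\epsilon\|\dot y\|^2$ for some $\epsilon>0$.

We consider a plant in the global normal form

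$$\Sigma:\qquad \dot z=f^*(z,y,v),\qquad \big(y_1^{(r_1)};\dots;y_p^{(r_p)}\big)=a(x)+A(x)(u+w).\tag{1}$$

Here $1\le r_1\le\dots\le r_p$, the vector $v$ collects the derivatives $y_i^{(k)}$ with $1\le k<r_i$, and $x=(z,y,v)\in\mathbb R^n$. The functions $f^*,a,A$ are smooth, $f^*(0)=0$, $a(0)=0$, and $A(x)$ is nonsingular for all $x$. Conditions for the existence of this form are given in [16]; see also [7, Lemma 2]. We do not assume that $r_i\le2$. We write

$$M(x)=A(x)^{-1}.$$

Let $\mathcal R$ be the set of states reachable from the origin with piecewise continuous inputs. Each result will state which of the following assumptions it uses.

**A1.** There are $\beta\in\mathcal{KL}$ and $\sigma\in\mathcal K$ such that, for every constant $\bar y$, the solutions of $\dot z=f^*(z,\bar y,0)$ satisfy

$$\|z(t)\|\le\beta(\|z(0)\|,t)+\sigma(\|\bar y\|),\qquad t\ge0 .$$

**A2.** There is a continuous function $L$ such that $\|A(x)\|\le L(z,y)(1+\|v\|^2)$.

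**A3.** The set $\mathcal R$ is dense in $\mathbb R^n$.

Assumption A1 is strictly weaker than ISS. For example, $\dot z=-z+y+vz^2$ satisfies A1 but has finite escape times under bounded inputs. Assumption A3 plays the role of controllability in [6].

**Definition 2 (Admissible Controllers).** A controller

$$\dot\eta=\phi(\eta,x),\qquad u=\alpha(\eta,x),\qquad \eta\in\mathbb R^l,\quad l\ge0,\tag{2}$$

is *admissible* if $\phi$ and $\alpha$ are locally Lipschitz and vanish at the origin, and $\eta$ has no finite escape time under any continuous signal $x(\cdot)$. We denote by $H_p$ the system (1), (2), with input $w$, output $y$ and state $\chi=(x,\eta)$.

The uncertainty is

$$H_c:\qquad \dot x_c=f_c(x_c,y),\qquad w=h_c(x_c),\tag{3}$$

where $f_c$ is locally Lipschitz, $h_c$ is $C^1$, both vanish at the origin, and $x_c$ has any finite dimension. A controller *stabilizes $\Sigma$ against* a class of uncertainties if the origin of (1)–(3) is GAS for every member of the class.

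**Definition 3 (NI Uncertainty with a DC Gain Bound).** A *gain bound* is a locally Lipschitz function $\kappa\in\mathcal K$ on $[0,\infty)$. The class $\mathcal U(\kappa)$ consists of the systems (3) that have a positive definite $C^1$ storage function $V_c$ with $\dot V_c\le y^T\dot w$ and satisfy the following.

- **U1** (coercivity). For each $\bar y\in\mathbb R^p$, the function $V_c(x_c)-\bar y^Th_c(x_c)$ is radially unbounded.
- **U2** (DC gain). If a constant input $\bar y$ admits a bounded solution on $[0,\infty)$ with constant output $\bar w$, then $\|\bar w\|\le\kappa(\|\bar y\|)$.
- **U3** (detectability). Every solution with $y\equiv0$ and $w\equiv0$ converges to zero.

By the NI lemma [6, Lemma 1], the class with $\kappa(s)=\gamma s$ contains every minimal, strictly proper linear NI system that has no pole at the origin and has DC gain at most $\gamma$. Undamped resonances are allowed. For necessity, a much smaller class suffices.

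**Definition 4 (Weakly Nonlinear Structures).** For $0<\gamma\le\frac12$, the class $\mathcal S(\gamma)$ consists of the systems

$$\ddot q+\delta\dot q+\omega^2q+\nabla Q(q)=By,\qquad w=B^Tq,\qquad q\in\mathbb R^{p+2},\tag{4}$$

with $\omega>0$, $0<\delta\le\gamma\omega$ and $\|B\|^2\le\gamma\omega^2$. The function $Q$ is $C^1$, satisfies $Q(0)=0$ and $\nabla Q(0)=0$, and has a gradient with global Lipschitz constant at most $\gamma\omega^2$.

The energy $V_c=\frac12\|\dot q\|^2+\frac12\omega^2\|q\|^2+Q(q)$ of (4) satisfies $\dot V_c=y^T\dot w-\delta\|\dot q\|^2$. Its potential part is strongly convex with modulus $\omega^2/2$. By LaSalle's principle, all solutions under a constant input $\bar y$ converge to a unique equilibrium, at which $\|w\|\le2\gamma\|\bar y\|$. Hence

$$\mathcal S(\gamma)\subset\mathcal U(\kappa)\quad\text{for }\kappa(s)=2\gamma s.\tag{5}$$

We use two published results.

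**Lemma 1 (Whitney Extension)** [17, Ch. VI, Theorem 4]. Let $\Gamma\subset\mathbb R^N$ be closed. Suppose $P:\Gamma\to\mathbb R$ and $g:\Gamma\to\mathbb R^N$ are bounded by $C$ and satisfy, for all $q,q'\in\Gamma$,

$$\|g(q)-g(q')\|\le C\|q-q'\|,\qquad |P(q)-P(q')-g(q')^T(q-q')|\le C\|q-q'\|^2 .$$

Then $P$ has a $C^1$ extension to $\mathbb R^N$ whose gradient equals $g$ on $\Gamma$ and has Lipschitz constant at most $c_NC$. The constant $c_N$ depends only on $N$.

**Lemma 2 (Converse Lyapunov Theorem)** [18, Theorems 1 and 2]. Let $\dot e=F(e)$ be locally Lipschitz and forward complete on $\mathbb R^N$. Suppose $\omega_1,\omega_2\ge0$ are continuous and $\omega_1(e(t))\le\beta(\omega_2(e(0)),t)$ for some $\beta\in\mathcal{KL}$ and all solutions. Then there are a smooth function $U$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that $\alpha_1(\omega_1)\le U\le\alpha_2(\omega_2)$ and $\nabla U^TF\le-U$.

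## III. NECESSARY CONDITIONS FOR ROBUST STABILIZATION

Write $y=(\xi_1;\xi_2)$, where $\xi_1\in\mathbb R^{p_1}$ contains the outputs of relative degree one, and partition

$$M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}$$

accordingly. If all $r_i\le2$, then $v=\dot\xi_2$.

**Definition 5 (Kinetic Energy Criterion).** The plant satisfies the *kinetic energy criterion* if C1 holds, and C2 and C3 hold at every $x$.

- **C1.** All $r_i\le2$, and $M_{22}(0)$ is symmetric positive definite.
- **C2.** $M_{12}(x)=0$ and $M_{11}(x)+M_{11}(x)^T\ge0$.
- **C3.** The Jacobian matrix $\frac{\partial}{\partial v}\big(M_{22}(x)^Tv\big)$ is symmetric.

In this case, the Poincaré lemma shows that the *kinetic energy*

$$T(x)=\int_0^1\theta\,v^TM_{22}(z,y,\theta v)\,v\,d\theta$$

satisfies

$$\nabla_vT=M_{22}^Tv,\qquad T(z,y,0)=0.\tag{6}$$

We first show that any sufficiently smooth periodic motion that delivers energy to the uncertainty can be sustained by a weakly nonlinear structure.

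**Lemma 3.** Let $y\in C^1$ and $w\in C^\infty$ be $\tau$-periodic signals in $\mathbb R^p$ with $\int_0^\tau y^T\dot w\,dt>0$. For every $\gamma\in(0,\frac12]$, some member of $\mathcal S(\gamma)$ has a nonconstant $\tau$-periodic solution with input $y$ and output $w$.

*Proof.* Put $\omega=2\pi/\tau$, $b=\omega\sqrt\gamma$ and $B=b\,[I_p\;\;0]^T$. For $R\ge1$, define

$$q(t)=\big(w(t)/b;\;R\cos\omega t;\;R\sin\omega t\big),\qquad \delta=\frac{\int_0^\tau y^T\dot w\,dt}{\int_0^\tau\|\dot q\|^2dt},$$

$$g(t)=By-\ddot q-\delta\dot q-\omega^2q .$$

Then $w=B^Tq$ and $0<\delta=O(R^{-2})$. In the last two entries of $g$, the terms $\ddot q$ and $\omega^2q$ cancel. Hence $g$ and $\dot g$ are bounded uniformly in $R$. The choice of $\delta$ gives $\int_0^\tau g^T\dot q\,dt=0$.

Let $\tilde q=q/R$ and $P(t)=\int_0^tg^T\dot{\tilde q}\,dt'$. Then $P$ is $\tau$-periodic, and $P$, $\tilde q$, $\dot{\tilde q}$ are bounded uniformly in $R$. The last two entries of $\tilde q$ show that $\|\tilde q\|\ge1$ and

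$$\|\tilde q(t)-\tilde q(t')\|\ge4|t-t'|/\tau\qquad\text{for }|t-t'|\le\tau/2 .$$

Moreover, uniformly in $R$,

$$P(t)-P(t')-g(t')^T\big(\tilde q(t)-\tilde q(t')\big)=\int_{t'}^t\big(g(s)-g(t')\big)^T\dot{\tilde q}(s)\,ds=O(|t-t'|^2).$$

Assign the data $(P(t),g(t))$ to the point $\tilde q(t)$ and the data $(0,0)$ to the origin. The estimates above verify the hypotheses of Lemma 1 with $C$ independent of $R$. Let $\tilde Q$ be the extension, and put $Q(q)=R\,\tilde Q(q/R)$.

Then $Q(0)=0$, $\nabla Q(0)=0$ and $\nabla Q(q(t))=g(t)$, so $q(t)$ solves (4). The Lipschitz constant of $\nabla Q$ is $O(1/R)$. For large $R$, the structure therefore belongs to $\mathcal S(\gamma)$. ∎

**Lemma 4.** Suppose an admissible controller stabilizes $\Sigma$ against $\mathcal S(\gamma)$ for some $\gamma$. Then

$$\int_0^{t_1}w^T\dot y\,dt\ge0\tag{7}$$

for every $t_1>0$ and every piecewise continuous $w$ for which the solution of $H_p$ from $\chi(0)=0$ exists on $[0,t_1]$.

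*Proof.* Taking $B=0$ in (4) shows that $H_p$ is GAS when $w=0$. Suppose that (7) fails for some $w$ and $t_1$.

Both $\dot\chi$ and $\dot y$ are affine in $w$, with coefficients that are locally Lipschitz in $\chi$. By Gronwall's inequality, the solution and the integral in (7) depend continuously on $\chi(0)$ and on $w\in L^2[0,t_1]$. We may therefore take $w$ smooth with compact support in $(0,t_1)$. There is also a closed ball $\mathcal B$ about the origin such that every solution from $\mathcal B$ exists on $[0,t_1]$ and gives a negative integral.

Set $w=0$ after $t_1$. The states reached from $\mathcal B$ at time $t_1$ form a compact set, and global asymptotic stability is uniform on compact sets. Hence, for some $\tau>t_1$, the continuous map $\chi(0)\mapsto\chi(\tau)$ sends $\mathcal B$ into itself. It has a fixed point by Brouwer's theorem.

Extending $w$ periodically gives a $\tau$-periodic solution of $H_p$ with $w\in C^\infty$, $y\in C^1$ and

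$$\int_0^\tau y^T\dot w\,dt=-\int_0^\tau w^T\dot y\,dt>0 .$$

By Lemma 3, the interconnection of $H_p$ with some member of $\mathcal S(\gamma)$ has a nonconstant periodic solution. This contradicts global asymptotic stability. ∎

Next, we test (7) on motions so fast that the controller has no time to affect the energy balance.

**Lemma 5.** If (7) holds for some admissible controller, then C1 holds, and C2 and C3 hold on the closure of $\mathcal R$.

*Proof.* Write $x=(x_s,\zeta)$, where $\zeta=(y_1^{(r_1-1)};\dots;y_p^{(r_p-1)})$ and $x_s$ contains the other coordinates. Then $\dot x_s$ is a smooth function of $x$ alone. By admissibility, any plant trajectory from the origin is also produced by $H_p$ from $\chi(0)=0$, under the input

$$w=M(x)\big(\dot\zeta-a(x)\big)-\alpha(\eta,x).$$

Suppose such a trajectory reaches $x^\circ=(x_s^\circ,\zeta^\circ)\in\mathcal R$ at time $t_0$, and put $S_0=\int_0^{t_0}w^T\dot y\,dt$. Let $c:[0,1]\to\mathbb R^p$ be a piecewise $C^1$ path with $c(0)=\zeta^\circ$. Continue the trajectory by setting $\zeta(t_0+\varepsilon\theta)=c(\theta)$. For small $\varepsilon>0$, the states $x_s$ and $\eta$ exist on this interval and change by $O(\varepsilon)$. Thus

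$$w=\varepsilon^{-1}M(x_s^\circ,c)\,c'+O(1).$$

For $i\le p_1$ we have $\dot y_i=c_i'/\varepsilon$. For $i>p_1$, the derivative $\dot y_i$ is a coordinate of $x$, which we write as $\dot y_i(x)$. Multiplying (7) by $\varepsilon$ and letting $\varepsilon\to0$ gives

$$\int_0^1\sum_{i\le p_1}c_i'\,\big[M(x_s^\circ,c)c'\big]_i\,d\theta\ge0.\tag{8}$$

If $c_1,\dots,c_{p_1}$ are constant, then letting $\varepsilon\to0$ in (7) itself gives

$$S_0+\int_0^1\sum_{i>p_1}\dot y_i(x_s^\circ,c)\,\big[M(x_s^\circ,c)c'\big]_i\,d\theta\ge0.\tag{9}$$

*Step 1: C2.* Apply (8) to short straight paths in a direction $(d_1;d_2)$. This yields

$$d_1^TM_{11}(x^\circ)d_1+d_1^TM_{12}(x^\circ)d_2\ge0$$

for all $d_1,d_2$, which is C2 at $x^\circ$.

*Step 2: the relative degree.* Suppose $r_i\ge3$. The $i$th column of $M(0)$ is nonzero, and its first $p_1$ entries vanish by Step 1. Hence $[M(0)]_{ji}\ne0$ for some $j>p_1$.

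Let $e_k$ denote the $k$th coordinate vector. Choose a smooth scalar function $\psi$ that vanishes near $0$ and has $\dot\psi(1)=1$. Consider the trajectory with $y(t)=\rho\,\psi(t)e_j$ on $[0,1]$, where $\rho>0$ is small. By Gronwall's inequality, $z$ and $\eta$ exist and are $O(\rho)$. Thus $w=O(\rho)$, $S_0=O(\rho^2)$, $x^\circ=O(\rho)$ and $\dot y(1)=\rho e_j$.

Take $c(\theta)=\zeta^\circ+\ell\theta e_i$ with $\ell\in\mathbb R$. This path leaves $\dot y$ unchanged because $r_i\ge3$. Dividing (9) by $\rho$ and letting $\rho\to0$, we obtain

$$\ell\int_0^1\big[M(0,\ell\theta e_i)\big]_{ji}\,d\theta\ge0 .$$

This fails for small $\ell$ of suitable sign. Hence all $r_i\le2$, and $\zeta=(\xi_1;v)$.

*Step 3: C3.* Keep $\xi_1$ fixed and let $v$ traverse a loop based at $v^\circ$ a total of $k$ times, with negative $k$ meaning the reverse direction. By (9),

$$S_0+k\oint v^TM_{22}(z^\circ,y^\circ,v)\,dv\ge0\qquad\text{for all }k\in\mathbb Z .$$

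Every such loop integral therefore vanishes. The form $v^TM_{22}(z^\circ,y^\circ,v)\,dv$ is thus exact, which gives C3 at $x^\circ$.

*Step 4: the sign at the origin.* At $x=0$, C3 says that $M_{22}(0)$ is symmetric. Apply (9) with $x^\circ=0$ and $S_0=0$ to short straight paths in $v$. This gives $M_{22}(0)\ge0$. Since $M(0)$ is nonsingular and block triangular, $M_{22}(0)$ is positive definite.

Finally, C2 and C3 extend to the closure of $\mathcal R$ by continuity. ∎

**Theorem 1.** Suppose an admissible controller either stabilizes $\Sigma$ against $\mathcal S(\gamma)$ for some $\gamma\in(0,\frac12]$, or makes $H_p$ nonlinear NI. Then C1 holds, and C2 and C3 hold on the closure of $\mathcal R$. None of A1–A3 is required.

*Proof.* In the first case, (7) follows from Lemma 4. In the second, it follows by integrating the inequality in Definition 1. Now apply Lemma 5. ∎

## IV. CONTROLLER SYNTHESIS WITHOUT MEASURING THE UNCERTAINTY

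We need lower bounds on the kinetic energy and on the energy stored in the uncertainty.

**Lemma 6.** If A2 and the kinetic energy criterion hold, then

$$T(x)\ge\frac{\ln(1+\|v\|^2)}{2L(z,y)}.\tag{10}$$

*Proof.* By C2 and C3, the matrix $M_{22}(z,y,0)$ is nonsingular and symmetric. It is positive definite at the origin, and hence for all $(z,y)$ by continuity.

Fix $(z,y)$ and regard $T$ as a function of $v$. Since $M_{22}^{-1}$ is a block of $A$, A2 and (6) give

$$\|\nabla_vT\|\ge\frac{\|v\|}{L(1+\|v\|^2)} .$$

Thus $v=0$ is the only critical point, and the Hessian there is positive definite. Let $\Omega$ be its region of attraction for the flow $\dot v=-\nabla_vT$. This set is open and nonempty. For $v(0)\in\Omega$,

$$T(v(0))=\int_0^\infty\|\nabla_vT\|\,\|\dot v\|\,dt\ge\int_0^{\|v(0)\|}\frac{s\,ds}{L(1+s^2)} .$$

So (10) holds on $\Omega$, and hence on its closure $\bar\Omega$.

A solution starting in $\bar\Omega$ remains there, and $T$ does not increase along it. By (10) it is bounded, so it converges to the only critical point. Hence $\Omega$ is also closed, and it is the whole space. ∎

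The next lemma turns the steady-state bound U2 into a bound valid at every state. It uses the Legendre transform description of the DC gain; compare [19].

**Lemma 7.** Every member of $\mathcal U(\kappa)$ satisfies

$$V_c(x_c)-y^Th_c(x_c)\ge-\|y\|\,\kappa(\|y\|)\qquad\text{for all }x_c,\,y.\tag{11}$$

*Proof.* Let $m(y)=\min_{x_c}\big(V_c(x_c)-y^Th_c(x_c)\big)$. By U1, the minimizers form a nonempty compact set $X(y)$. The function $m$ is finite and concave, so it is locally Lipschitz and differentiable almost everywhere. Also, $m(0)=0$.

For $x_c\in X(y)$ and any $y'$,

$$m(y')\le m(y)-(y'-y)^Th_c(x_c).$$

If $m$ is differentiable at $y$, it follows that $h_c=-\nabla m(y)$ throughout $X(y)$.

Under the constant input $y$, the function $V_c-y^Th_c$ does not increase. Thus $X(y)$ is forward invariant, and any solution in it is bounded and has constant output. By U2, $\|\nabla m(y)\|\le\kappa(\|y\|)$ almost everywhere. Hence $m$ has Lipschitz constant $\kappa(r)$ on the ball of radius $r$, which proves (11). ∎

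We now construct the controller, assuming A1, A2 and the kinetic energy criterion. Apply Lemma 2 to the system $\dot z=f^*(z,y,0)$, $\dot y=0$, with

$$\omega_1=\max\{\|z\|-\sigma(\|y\|),0\},\qquad \omega_2=\|z\|+\|y\|.$$

We obtain a smooth function $U(z,y)$ such that

$$U(0,0)=0,\qquad U\ge\alpha_1(\omega_1),\qquad \nabla_zU^Tf^*(z,y,0)\le-U.\tag{12}$$

If there is no state $z$, take $U=0$.

Given a gain bound $\kappa$, choose a smooth function $k$ with $s\,k(s^2)\ge2\kappa(4s)+2s$ for $s\ge0$. This is possible because $\kappa(4s)/s$ is bounded on bounded sets. The smooth function $\Phi(y)=\frac12\int_0^{\|y\|^2}k(s)\,ds$ satisfies

$$\Phi(y)\ge\|y\|\kappa(2\|y\|)+\|y\|^2,\qquad \|\nabla\Phi(y)\|>\kappa(\|y\|)\quad\text{for }y\ne0.\tag{13}$$

Define

$$E=T+U,\qquad V_0=E+\Phi,\qquad N=\nabla_zE^Tf^*,\qquad \nu(x)=\int_0^1(\nabla_vN)(z,y,\theta v)\,d\theta,$$

so that $N(x)=N(z,y,0)+v^T\nu(x)$. Finally, let

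$$u_0(x)=-Ma-\nabla_yV_0+\big(M_{21}^Tv;\,-\nu\big).\tag{14}$$

**Lemma 8.** Under the input $u=u_0(x)+\tilde u$,

$$\dot V_0\le(w+\tilde u)^T\dot y-U-\dot\xi_1^TM_{11}\dot\xi_1.\tag{15}$$

Along any solution on which $y$ is constant and $U=0$, we have $w+\tilde u=\nabla\Phi(y)$. Also, $u_0(0)=0$.

*Proof.* The plant equation becomes

$$M\,(\dot\xi_1;\dot v)=-\nabla_yV_0+(M_{21}^Tv;\,-\nu)+w+\tilde u.\tag{16}$$

Take the inner product with $\dot y=(\dot\xi_1;v)$, and use $M_{12}=0$ and (6). The terms containing $M_{21}$ cancel, leaving

$$\nabla_vT^T\dot v+\nabla_yV_0^T\dot y+v^T\nu=(w+\tilde u)^T\dot y-\dot\xi_1^TM_{11}\dot\xi_1 .$$

The left side equals $\dot V_0-N(z,y,0)$. Since $T$ vanishes at $v=0$, (12) gives $N(z,y,0)\le-U$. This proves (15).

At a point with $v=0$ and $U=0$, the nonnegative function $E$ vanishes, so $\nabla E=0$. The mixed derivatives of $E$ in $z$ and $v$ also vanish there, because $\nabla_vE$ is identically zero on $\{v=0\}$. Hence $\nu=\nabla_vN=0$ at this point. The remaining claims follow from (16) and (14). ∎

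**Theorem 2.** Suppose A1, A2 and the kinetic energy criterion hold, and let $\kappa$ be a gain bound. Then the smooth admissible controller

$$\dot\eta=y-\eta,\qquad u=u_0(x)+\eta-y\tag{17}$$

stabilizes $\Sigma$ against $\mathcal U(\kappa)$. It also makes $H_p$ nonlinear NI with a smooth, positive definite, radially unbounded storage function. If $M_{11}+M_{11}^T>0$ everywhere, the same conclusions hold for the static law

$$u=u_0(x)-\lambda\,(0;v),\qquad\lambda>0.\tag{18}$$

*Proof.* Let $V=V_0+\frac12\|y-\eta\|^2$. By (10), (12) and (13), a bound on $V$ bounds first $y$, then $\eta$ and $z$, and then $v$. The same estimates show that $V$ vanishes only at the origin. By (15) and C2,

$$\dot V\le w^T\dot y-U-\|y-\eta\|^2 .$$

This proves the NI property.

Take any member of $\mathcal U(\kappa)$ and put $W=V+V_c-y^Th_c$. Applying (11) at $2y$ gives

$$V_c-y^Th_c\ge\tfrac12V_c-\|y\|\kappa(2\|y\|).$$

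By (13), it follows that

$$W\ge T+U+\|y\|^2+\tfrac12\|y-\eta\|^2+\tfrac12V_c.\tag{19}$$

Thus $W$ is positive definite and radially unbounded. Since $\dot V_c\le y^T\dot w$,

$$\dot W\le-U-\|y-\eta\|^2 .$$

The origin is therefore stable, and all solutions are bounded.

Consider a trajectory in the positive limit set of a solution. On it $W$ is constant, so $U=0$ and $y=\eta$. Then $\dot\eta=0$, so $y$ is constant and $v=0$. By Lemma 8, $w=\nabla\Phi(y)$ is constant as well. Condition U2 and (13) force $y=0$, and hence $w=0$. Now (12) gives $z=0$, and U3 gives $x_c\to0$. The constant value of $W$ is therefore zero, which proves global attractivity.

For (18), omit the terms containing $\eta$ from $V$ and $W$. Then

$$\dot W\le-U-\dot\xi_1^TM_{11}\dot\xi_1-\lambda\|v\|^2 .$$

On the limit set we again have $U=0$ and $\dot y=0$, and the rest of the argument is unchanged. ∎

We can now state the main result.

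**Theorem 3.** Suppose the plant (1) satisfies A1, A2 and A3. The following statements are equivalent.

- **(a)** For some $\gamma\in(0,\frac12]$, an admissible controller stabilizes $\Sigma$ against $\mathcal S(\gamma)$.
- **(b)** An admissible controller makes the system from $w$ to $y$ nonlinear NI.
- **(c)** The plant satisfies the kinetic energy criterion.
- **(d)** For every gain bound $\kappa$, a smooth admissible controller with $p$ states stabilizes $\Sigma$ against $\mathcal U(\kappa)$.

*Proof.* By Theorem 1 and A3, each of (a) and (b) implies (c). By Theorem 2, (c) implies (b) and (d). By (5), (d) implies (a). ∎

**Remark 1.** For $p=1$, the criterion reduces to $r_1\le2$ and $A(0)>0$. If $A$ does not depend on $v$, then C3 says that $M_{22}$ is symmetric. Condition C3 also holds when $M_{22}$ is the velocity Hessian of a Lagrangian $\mathcal L$, since then $M_{22}v=\nabla_v(v^T\nabla_v\mathcal L-\mathcal L)$.

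**Remark 2.** Assumption A3 serves only to extend C2 and C3 from $\mathcal R$ to $\mathbb R^n$. It can be dropped if the internal dynamics are ISS and $A$ does not depend on $z$, because every value of $(y,v)$ is then reachable. If $p_1=0$ and $A$ is real analytic, it suffices that $\mathcal R$ has an interior point.

**Remark 3.** The controller states in (d) cannot always be omitted. The plant $\dot y=A(u+w)$, with $A$ constant, skew-symmetric and nonsingular, satisfies A1–A3 and the criterion. Under a static law $u=\alpha(y)$, we have $w^T\dot y=-\alpha(y)^T\dot y$. If this law achieved (a), then applying (7) to repeated loops would give $\alpha=-\nabla V$ for some $V$. With $w=0$, this function is conserved. Global attractivity would make $V$ constant and hence $\alpha=0$, a contradiction.

If the input can be transformed, the conditions on $M$ disappear.

**Corollary 1.** Suppose A1 holds, all $r_i\le2$, and $w=0$. Then a smooth feedback $u=\alpha(x)+M(x)\bar u$ makes the plant output strictly NI from $\bar u$ to $y$, with a positive definite, radially unbounded storage function. The origin is GAS when $\bar u=0$.

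*Proof.* The substitution $u=M(u'-a)$ gives a plant with $a=0$ and $A=I$, which satisfies A2 and the criterion. Let $u'$ be the sum of $\bar u$ and the law (18) for this plant, with $\lambda=1$. Then (15) gives $\dot V_0\le\bar u^T\dot y-\|\dot y\|^2$. The other claims follow from Theorem 2, applied with an uncertainty whose output is zero. ∎

The term $(A^{-1}-I)w$ in the controller of [7] performs this input transformation on $w$. This is why the conditions on $M$ do not appear there.

The last result of this section shows that, when the initial energy is bounded, conditions at zero velocity suffice.

**Theorem 4.** Suppose A1 holds and all $r_i\le2$. Suppose also that $M^\circ(z,y)=M(z,y,0)$ satisfies

$$M^\circ_{12}=0,\qquad M^\circ_{11}+(M^\circ_{11})^T>0,\qquad M^\circ_{22}=(M^\circ_{22})^T>0$$

everywhere. Given a gain bound $\kappa$ and $R>0$, there is a smooth static state feedback with the following property. For every member of $\mathcal U(\kappa)$, the origin is asymptotically stable and attracts all initial states with $\|x\|\le R$ and $V_c(x_c)\le R$.

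*Proof.* Replace $a$ by $0$ and $M$ by $M^\circ$ in (1). The resulting plant satisfies the hypotheses of Theorem 2. Let $u^\circ$ be its law (18), and let $W$ be the corresponding Lyapunov function, which does not depend on $\lambda$.

Apply $u=M\big((M^\circ)^{-1}u^\circ-a\big)$ to the original plant. Then

$$M^\circ(\dot\xi_1;\dot v)=u^\circ+w+d,\qquad d=(M^\circ A-I)w .$$

Taking $y$ to be a unit vector in (11) shows that $\|w\|\le V_c+\kappa(1)$. Hence the stated initial conditions satisfy $W<W_R$, for a constant $W_R$ independent of the uncertainty and of $\lambda$. By (19), with the $\eta$ term omitted, $x$ and $w$ are bounded on $\{W\le W_R\}$ with the same independence.

Since $M^\circ A=I$ at $v=0$, there are uniform constants $c,C>0$ such that $\|d\|\le C\|v\|$ and $\dot\xi_1^TM^\circ_{11}\dot\xi_1\ge c\|\dot\xi_1\|^2$ on this set. There, (15) gives

$$\dot W\le-U-c\|\dot\xi_1\|^2-\lambda\|v\|^2+C\|v\|\big(\|\dot\xi_1\|+\|v\|\big)\le-U-\tfrac c2\|\dot y\|^2$$

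for sufficiently large $\lambda$. Since $d=0$ when $v=0$, the limit set argument of Theorem 2 applies. ∎

## V. EXAMPLES

### A. A perturbation of two unit masses

For $0<\mu<1$, consider

$$(1+\mu\sin^2\dot y_2)\,\ddot y_1=u_1+w_1,\qquad (1-\mu\sin^2\dot y_1)\,\ddot y_2=u_2+w_2.\tag{20}$$

This plant satisfies A1–A3. Its decoupling matrix is diagonal, bounded and uniformly positive definite. Its linearization at every equilibrium is a pair of unit masses, and Theorem 4 applies to it. However,

$$\frac{\partial (M^Tv)_1}{\partial v_2}-\frac{\partial (M^Tv)_2}{\partial v_1}=\mu\,(v_1\sin2v_2+v_2\sin2v_1)\not\equiv0 .$$

By Theorem 1, no admissible controller stabilizes (20) against any class $\mathcal S(\gamma)$, however small $\mu$ is.

In contrast, consider the plant $M(\dot y)\ddot y=u+w$ with the nonsymmetric matrix

$$M(v)=\begin{bmatrix}1+\mu\sin^2v_2&\mu v_1\sin v_2\cos v_2\\0&1\end{bmatrix}.$$

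It satisfies A1–A3 and has the kinetic energy $T=\frac12(1+\mu\sin^2v_2)v_1^2+\frac12v_2^2$. It can therefore be stabilized against every class $\mathcal U(\kappa)$.

For (20), the obstruction already appears with linear flexible modes, provided the controller is mildly regular.

**Proposition 1.** Apply to (20) any admissible $C^1$ controller for which the Jacobian $J$ of the unforced system $H_p$ at the origin is nonsingular. Then there are strictly NI uncertainties

$$\ddot w_i+d_i\dot w_i+k_iw_i=y_i,\qquad d_i,k_i>0,\quad i=1,2,\tag{21}$$

with arbitrarily small DC gain, for which the interconnection has a nonconstant periodic solution.

*Proof.* Let $\|\alpha\|\le L_0\|\chi\|$ near the origin, where $\chi=(y,v,\eta)$. Fix $K>0$ with $\mu K^2>32L_0$, and put

$$S(\theta)=K\big(\sin\theta;\;\sin(\theta-\pi/4)\big).$$

For small $\varepsilon>0$, set $\omega=\varepsilon^{-2}$ and $k_i=\omega^2+\omega b_i$. For now, $d_i$ and $b_i$ may have either sign. Rescale by $\theta=\omega t$, $\chi=\varepsilon\tilde\chi$ and $w=\tilde w/\varepsilon$. Let $G$ be the matrix that embeds $\mathbb R^2$ as the $v$ coordinates of $\chi$. Uniformly on bounded sets,

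$$\tilde\chi'=G\tilde w+\varepsilon^2\Big[J\tilde\chi+\mu G\big(-\tilde v_2^2\tilde w_1;\;\tilde v_1^2\tilde w_2\big)\Big]+o(\varepsilon^2),$$

$$\tilde w_i''+\tilde w_i=-\varepsilon^2(d_i\tilde w_i'+b_i\tilde w_i)+O(\varepsilon^6).$$

Take the initial conditions $\tilde w(0)=S'(0)$, $\tilde w'(0)=S''(0)$ and $\tilde\chi(0)=Y+GS(0)$. Let the unknown $\vartheta=(Y,d,b)$ range over the closed unit ball. At $\varepsilon=0$, the solution is $\tilde w=S'$, $\tilde\chi=Y+GS$, which is $2\pi$-periodic.

Let $\Lambda_\varepsilon(\vartheta)$ be the increment of $(\tilde\chi,\tilde w,\tilde w')$ over $[0,2\pi]$, divided by $\varepsilon^2$. By variation of constants, $\Lambda_\varepsilon$ converges uniformly to a map $\Lambda$ with the following components.

- The $(\tilde w_i,\tilde w_i')$ component is the response of the unit oscillator at time $2\pi$ to the resonant forcing $-(d_iS_i''+b_iS_i')$. This is an invertible linear function of $(d_i,b_i)$.
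- The $\tilde\chi$ component is $2\pi JY+G\,\ell(Y_v,d,b)$, where $\ell$ is linear and $Y_v$ is the $v$ part of $Y$. No constant or quadratic terms occur, because $S$, $S'$, $S_2^2S_1'$ and $S_1^2S_2'$ have zero mean.

The linear map $\Lambda$ is invertible. Indeed, $\Lambda\vartheta=0$ first gives $d=b=0$. Since $\dot y=v$, the $y$ rows then give $Y_v=0$. Hence $JY=0$ and $Y=0$.

The map $\vartheta\mapsto\vartheta-\Lambda^{-1}\Lambda_\varepsilon(\vartheta)$ tends to zero uniformly on the ball. For small $\varepsilon$, Brouwer's theorem gives a fixed point $\vartheta_\varepsilon$, and $\vartheta_\varepsilon\to0$. The corresponding solution is periodic, with $\tilde v\to S$ in $C^1$ and $\|\tilde\chi\|\le2K$.

It remains to show that $d_i>0$. Direct integration gives

$$\int_0^{2\pi}S_2^2S_1S_1'\,d\theta=-\int_0^{2\pi}S_1^2S_2S_2'\,d\theta=-\frac{\pi K^4}{4}.$$

Multiply the $i$th equation of (20) by $\dot y_i$ and integrate over one period, whose length is $2\pi\varepsilon^2$. The term containing $u_i$ is at most $8\pi L_0K^2\varepsilon^4$ in absolute value. Thus, for small $\varepsilon$,

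$$\oint w_i\dot y_i\,dt\le\varepsilon^4\Big(-\frac{\pi\mu K^4}{4}+8\pi L_0K^2+o(1)\Big)<0 .$$

Multiplying (21) by $\dot w_i$ and integrating now gives

$$d_i\oint\dot w_i^2\,dt=-\oint w_i\dot y_i\,dt>0 .$$

Finally, the DC gains $1/k_i$ are positive for small $\varepsilon$ and tend to zero. ∎

### B. Global minimum phase cannot replace A1

Consider

$$\dot z=-z+y+y^2z^3,\qquad \dot y=u+w.\tag{22}$$

This plant is globally minimum phase and satisfies A2 and the criterion. It also satisfies A3, since holding $y=\pm1$ sweeps $z$ along either half-line, after which $y$ can be changed arbitrarily fast. When $w=0$, the law $u=-y-z-yz^4$ makes the origin GAS, with Lyapunov function $z^2+y^2$.

Nevertheless, no admissible controller stabilizes (22) against $\mathcal U(\kappa)$ with $\kappa(s)=\gamma s$, for any $\gamma>0$. Suppose that one does. Then (7) holds by (5) and Lemma 4.

Starting at the origin, raise $y$ quickly and monotonically to $2$, so that $z$ remains finite and nonnegative. Let $S_0\ge0$ be the energy supplied. Then apply a constant input $\bar w>S_0$. By (7),

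$$S_0+\bar w\,(y(t)-2)\ge0 ,$$

so $y\ge1$ for as long as the solution exists. Hence $\dot z\ge z^3-z+1$, and the solution ceases to exist within the time $t^*=\int_0^\infty(z^3-z+1)^{-1}dz<\infty$.

Such an input can be generated by the uncertainty

$$\dot x_{c1}=-\psi(x_{c2})(x_{c1}-\gamma y),\qquad \dot x_{c2}=-x_{c2},\qquad w=x_{c1},$$

where $\psi\ge0$ is smooth, $\psi(0)>0$, and $\psi(s)=0$ for $|s|\ge1$. This system belongs to $\mathcal U(\kappa)$, with $V_c=x_{c1}^2/(2\gamma)+x_{c2}^2/2$. From $x_c(0)=(\bar w;e^{t^*})$, its output equals $\bar w$ on $[0,t^*]$, whatever its input. Starting $H_p$ at the state reached above gives a finite escape time, which is a contradiction.

## VI. CONCLUSION

For plants in global normal form that satisfy A1–A3, an admissible controller can achieve global robust stabilization against unmeasured NI uncertainty exactly when the kinetic energy criterion holds. In that case, a smooth controller with $p$ states handles any prescribed gain bound. Otherwise, every admissible controller fails against some weakly nonlinear flexible structure of arbitrarily small DC gain.

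The necessity result does not cover discontinuous or time-varying controllers, or adaptive controllers whose states are not required to return to zero. Assumption A1 cannot be weakened to global minimum phase, but it is not claimed to be necessary. Proposition 1 exhibits the obstruction with linear uncertainty for one family of plants. The exact criterion for a general nonlinear plant with purely linear NI uncertainty is not determined here.

## REFERENCES

[1] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Trans. Autom. Control*, vol. 53, no. 4, pp. 1042–1046, 2008.

[2] I. R. Petersen and A. Lanzon, "Feedback control of negative-imaginary systems," *IEEE Control Syst. Mag.*, vol. 30, no. 5, pp. 54–72, 2010.

[3] A. G. Ghallab, M. A. Mabrok, and I. R. Petersen, "Extending negative imaginary systems theory to nonlinear systems," in *Proc. IEEE Conf. Decision and Control*, 2018, pp. 2348–2353.

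[4] D. Angeli, "Systems with counterclockwise input-output dynamics," *IEEE Trans. Autom. Control*, vol. 51, no. 7, pp. 1130–1143, 2006.

[5] C. I. Byrnes, A. Isidori, and J. C. Willems, "Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, no. 11, pp. 1228–1240, 1991.

[6] K. Shi, I. R. Petersen, and I. G. Vladimirov, "Necessary and sufficient conditions for state feedback equivalence to negative imaginary systems," arXiv:2109.11273, 2021.

[7] K. Shi, I. R. Petersen, and I. G. Vladimirov, "Making nonlinear systems negative imaginary via state feedback," arXiv:2203.13603, 2022.

[8] K. Shi, I. R. Petersen, and I. G. Vladimirov, "Negative imaginary state feedback equivalence for a class of nonlinear systems," arXiv:2206.03081, 2022.

[9] S. Z. Khong, D. Zhao, and A. Lanzon, "Converse negative imaginary theorems," arXiv:2306.02016, 2023.

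[10] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, vol. 48, no. 1, pp. 65–88, 1988.

[11] S. Stramigioli, "Energy-aware robotics," in *Mathematical Control Theory I*. Springer, 2015.

[12] S. Z. Khong and A. van der Schaft, "The converse of the passivity and small-gain theorems for input-output maps," arXiv:1707.00148, 2018.

[13] T. Tao, "On the universality of potential well dynamics," *Dynamics of Partial Differential Equations*, vol. 14, no. 3, pp. 219–238, 2017.

[14] R. Ortega, A. Loría, P. J. Nicklasson, and H. Sira-Ramírez, *Passivity-Based Control of Euler–Lagrange Systems*. Springer, 1998.

[15] K. Shi and I. R. Manchester, "Absolute stability of nonlinear negative imaginary systems with application to potential energy shaping," arXiv:2605.06097, 2026.

[16] C. I. Byrnes and A. Isidori, "Asymptotic stabilization of minimum phase nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, no. 10, pp. 1122–1137, 1991.

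[17] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[18] A. R. Teel and L. Praly, "A smooth Lyapunov function from a class-KL estimate involving two positive semidefinite functions," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 5, pp. 313–367, 2000.

[19] A. J. van der Schaft, "Positive feedback interconnection of Hamiltonian systems," in *Proc. IEEE Conf. Decision and Control and European Control Conf.*, 2011.
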